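# Longest minimal length partitions with arbitrarily many cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogosel and Oudet observed numerically that, at fixed area, the disk and the round sphere seem to have the longest least-perimeter partition into cells of prescribed areas. This article asks by how much a convex container can beat the round one when the cells are arbitrary. For a convex surface in $\mathbb R^3$, we prove that the relative gain is at most $2e/\pi$ times the relative deficit in Minkowski's inequality between mean width and area. This order is exact: for twelve equal cells, every nearly round ellipsoid gains at least a quarter of the deficit. The sphere is therefore not the maximizer at fixed area. At fixed circumradius, in contrast, the sphere and the disk are the unique maximizers, for every number of cells and all area fractions.

## 1. Introduction

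In [2] Bogosel and Oudet study a max-min problem for partitions which goes back, for two equal cells, to a question of Pólya. Let $X$ be a bounded convex planar domain or a *convex surface*, that is, the boundary of a convex body with nonempty interior in $\mathbb R^3$. For $n\ge2$ and positive fractions $\mathbf c=(c_1,\dots,c_n)$ with sum $1$, set
$$PI(X,\mathbf c)=\min\Big\{\sum_{i=1}^n\operatorname{Per}_X(\omega_i):\ (\omega_i)\text{ partition of }X,\ |\omega_i|=c_i|X|\Big\}.$$
The cells need not be connected. The simulations in [2] suggest that the disk maximizes $PI(\cdot,\mathbf c)$ at fixed area, whatever $\mathbf c$ is. The same behavior is reported for the sphere among convex surfaces [2, Conjecture 4.1 and Remark 4.2]. The rigorous results in the literature concern few cells:

- For two cells in the plane, the disk is optimal for equal areas [5], for small fractions [1], and among doubly symmetric or nearly circular domains [19].
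- The minimal partitions of the unit disk $\mathbb D$ are known for at most three cells [3].
- Those of the unit sphere $\mathbb S^2$ are known for at most four cells [4, 11] and for twelve equal cells [8].

We ask two questions in which $n$ and $\mathbf c$ are unrestricted. *By how much can a convex container beat the round one? Is there a constraint under which the round container always wins?*

For a convex surface $\Sigma$, let $\rho=\sqrt{|\Sigma|/4\pi}$ and let $M$ be half the mean width. Minkowski's inequality states that $M\ge\rho$, with equality only for spheres. Our answers are the following.

- For every convex surface and every $\mathbf c$,
$$PI(\Sigma,\mathbf c)\le\Big(\rho+\frac{2e}{\pi}(M-\rho)\Big)PI(\mathbb S^2,\mathbf c).\tag{1}$$
- The deficit term cannot be removed. For $\mathbf c_{12}=(\frac1{12},\dots,\frac1{12})$ and every ellipsoid close enough to a sphere,
$$PI(\Sigma,\mathbf c_{12})\ge\Big(\rho+\frac14(M-\rho)\Big)PI(\mathbb S^2,\mathbf c_{12}).\tag{2}$$
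This disproves the statement suggested for surfaces in [2].
- Among convex surfaces of given circumradius, the sphere is the unique maximizer for every $\mathbf c$. The same holds for the disk among convex planar domains.

To our knowledge, these are the first extremal properties of the round shapes proved for every number of cells.

The upper bounds use no information about the minimal partitions. We rotate one at random and transport it by a map with constant Jacobian. This averaging, and the map used in the plane, come from the work of Laugesen and Siudeja on eigenvalues [10]. On surfaces the map is produced by the inverse mean curvature flow, along which $M/\rho$ is known to decrease [7]. Building transport maps from a parabolic flow is an idea of Kim and Milman [9], applied to nearly round surfaces by Serres [17]. The lower bound rests on Hales' theorem [8]. It was suggested by the elastic resistance of a honeycomb to shear [15].

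**Outline and summary of results.** Section 2 collects the results that we cite and the averaging argument. Section 3 proves (1) and the two statements at fixed circumradius. Section 4 proves (2).

## 2. Theoretical aspects

### 2.1. Convex surfaces and minimal partitions

Perimeters are understood in the sense of sets of finite perimeter [12]. On a nonsmooth convex surface, the perimeter of a set is the mass of the boundary of the associated current. The usual compactness and lower semicontinuity properties hold. The *length* of a partition is half the sum of the perimeters of its cells.

Brackets $\langle\cdot\rangle$ denote mean values. If $h$ is the support function of $\Sigma$, then (see [16])
$$M=\langle h\rangle,\qquad \rho^2=\langle h^2\rangle-\tfrac12\langle|\nabla h|^2\rangle.\tag{3}$$
For a smooth surface with principal curvatures $\kappa_1,\kappa_2$, we write $H=(\kappa_1+\kappa_2)/2$ and $K=\kappa_1\kappa_2$. In this case $4\pi M=\int_\Sigma H$.

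**Lemma 2.1.** *If $\Sigma$ lies in a ball of radius $R$, then $R\ge\rho+\sqrt3\,(M-\rho)$.*

*Proof:* Put the origin at the center of the ball. The point of $\Sigma$ with a given outer normal has squared norm $h^2+|\nabla h|^2$, almost everywhere. By (3),
$$R^2\ge3\langle h^2\rangle-2\rho^2\ge3M^2-2\rho^2=\rho^2+6\rho(M-\rho)+3(M-\rho)^2.$$
The last expression is at least $(\rho+\sqrt3(M-\rho))^2$. $\square$

We use three known theorems.

- **Regularity [13].** A smooth closed surface has a minimal partition for any prescribed areas. It consists of finitely many curves of constant geodesic curvature, meeting in threes at $120^\circ$.
- **Twelve cells [8, Theorem 3].** Up to rotations, the regular dodecahedral partition is the unique minimal partition of $\mathbb S^2$ into twelve equal areas.
- **Inverse mean curvature flow [6, 18].** Start from a smooth closed surface with positive principal curvatures and move it with outward normal speed $1/(\kappa_1+\kappa_2)$. The flow exists for all times and the principal curvatures remain positive. After rescaling to fixed area, the surfaces converge smoothly to a sphere.

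### 2.2. Transport of partitions - averaging over rotations

For a diffeomorphism $T:\mathbb S^2\to\Sigma$, let $\Lambda(T)$ be the mean of $|DT(x)\tau|$ over all points $x$ and unit tangent vectors $\tau$.

**Proposition 2.2.** *If $T$ has constant Jacobian, then $PI(\Sigma,\mathbf c)\le\Lambda(T)\,PI(\mathbb S^2,\mathbf c)$ for every $\mathbf c$.*

*Proof:* Let $(\omega_i)$ be a minimal partition of $\mathbb S^2$. For every rotation $Q$, the sets $T(Q\omega_i)$ have the required areas, and
$$\operatorname{Per}_\Sigma(T(Q\omega_i))=\int_{\partial^*\omega_i}|DT(Qx)\,Q\tau(x)|\,d\mathcal H^1(x),$$
where $\tau(x)$ is the tangent to the reduced boundary. Rotations act transitively on unit tangent vectors, so the mean of the integrand over $Q$ is $\Lambda(T)$. Sum over $i$ and choose a rotation for which the sum is at most its mean. $\square$

A linear map with singular values $e^{\pm s}$ stretches unit vectors on average by
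$$\Phi(s)=\frac1{2\pi}\int_0^{2\pi}\sqrt{e^{2s}\cos^2\theta+e^{-2s}\sin^2\theta}\,d\theta.$$

**Lemma 2.3.** *Let $\delta:[1,\infty)\to[0,1]$ be measurable and let $q=\frac12\int_1^\infty\delta^2dr$. If $0\le s\le\int_1^\infty\delta\,\frac{dr}r$, then $\Phi(s)\le1+\frac{2e}\pi q$.*

*Proof:* **The case $s\le1$.** The Cauchy-Schwarz inequality gives $s^2\le2q$. The number $\Phi(s)$ is also the mean of $|\cosh s+e^{i\theta}\sinh s|$. Parseval's identity for the binomial series of $(1+\zeta)^{1/2}$ yields
$$\Phi(s)=\cosh s\,\sum_{k\ge0}\binom{1/2}{k}^2\tanh^{2k}s .$$
The coefficients have sum $4/\pi$. With $y=\cosh s$ we obtain
$$\Phi(s)\le y+\Big(\frac4\pi-1\Big)\Big(y-\frac1y\Big)\le1+\Big(\frac8\pi-1\Big)(y-1).$$
Now $y-1\le(\cosh1-1)s^2$, and $(\frac8\pi-1)(\cosh1-1)<0.85<\frac e\pi$. Hence $\Phi(s)\le1+\frac e\pi s^2$, which proves this case.

**The case $s\ge1$.** Let $\mu=e^{s-1}$. The quantity $\mu\delta/r-\delta^2/2$ is at most $\mu/r-1/2$ for $r\le\mu$, and at most $\mu^2/(2r^2)$ for $r\ge\mu$. Integration gives $\mu s-q\le\mu\log\mu+\frac12$, that is, $q\ge e^{s-1}-\frac12$. Moreover,
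$$\Phi(s)-\frac2\pi e^s=\frac1{2\pi}\int_0^{2\pi}\frac{e^{-s}\sin^2\theta\,d\theta}{\sqrt{e^{4s}\cos^2\theta+\sin^2\theta}+e^{2s}|\cos\theta|}$$
is decreasing in $s$. Since $\Phi(1)\le1+e/\pi$, it follows that
$$\Phi(s)\le1+\frac e\pi+\frac2\pi(e^s-e)=1+\frac{2e}\pi\Big(e^{s-1}-\frac12\Big).\qquad\square$$

## 3. Upper bounds for all partitions

### 3.1. Convex surfaces - inverse mean curvature flow

**Theorem 3.1.** *Inequality (1) holds for every convex surface $\Sigma\subset\mathbb R^3$, every $n$ and every $\mathbf c$.*

*Proof:* Assume first that $\Sigma$ is smooth with positive principal curvatures, and scale it so that $\rho=1$.

**Step 1: Distortion along the flow.** Run the inverse mean curvature flow, replacing the time $t$ by $r=e^{t/2}$. This gives embeddings $F_r:\Sigma\to\Sigma_r$ for $r\ge1$, with normal velocity $1/(rH)$. The induced metrics $g_r$ and second fundamental forms $\mathrm{II}$ satisfy
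$$\partial_rg_r=\frac{2\,\mathrm{II}}{rH}.$$
Set
$$\delta=\frac{|\kappa_1-\kappa_2|}{\kappa_1+\kappa_2}\in[0,1],\qquad\hat g_r=r^{-2}g_r .$$
The eigenvalues of $\partial_r\hat g_r$ relative to $\hat g_r$ are $\pm2\delta/r$. Hence the area element of $\hat g_r$ does not depend on $r$. Also, the logarithm of the $\hat g_r$-length of any tangent vector varies at a rate of at most $\delta/r$.

For $N>1$, the inverse of $F_N/N$ is therefore an area-preserving map $\Psi_N:\Sigma_N/N\to\Sigma$. At the point corresponding to $x\in\Sigma$, its singular values are $e^{\pm s(x)}$, where
$$0\le s(x)\le\int_1^N\delta(x,r)\,\frac{dr}r.\tag{4}$$

**Step 2: The deficit controls the distortion.** Let $M(r)$ be half the mean width of $\Sigma_r$. The first variation of $\int H$ is the integral of $K$ times the normal velocity. Using $K/H=\sqrt K\sqrt{1-\delta^2}$, the Cauchy-Schwarz inequality and $\int K=4\pi$, we get
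$$M'(r)=\frac1{4\pi r}\int_{\Sigma_r}\frac KH\le\sqrt{1-\langle\delta^2\rangle}\le1-\frac12\langle\delta^2\rangle.$$
By Step 1, the mean may be taken on the fixed surface $\Sigma$. Minkowski's inequality gives $M(N)\ge N$, so
$$\Big\langle\frac12\int_1^N\delta^2dr\Big\rangle\le M-1.$$
Apply Lemma 2.3 at each point, using (4) and extending $\delta$ by zero beyond $N$. This gives
$$\langle\Phi(s)\rangle\le1+\frac{2e}\pi(M-1).$$

**Step 3: Passing to the sphere.** The surfaces $\Sigma_N/N$ converge smoothly to a unit sphere. Correcting the radial projection by Moser's method [14], we find area-preserving diffeomorphisms $G_N:\mathbb S^2\to\Sigma_N/N$ whose singular values tend uniformly to $1$. Thus
$$\Lambda(\Psi_N\circ G_N)\le(1+o(1))\langle\Phi(s)\rangle.$$
Proposition 2.2 gives (1) as $N\to\infty$.

**Step 4: General convex surfaces.** Approximate $\Sigma$ from outside by smooth, positively curved surfaces $\Sigma^j$. The nearest point projection $\Sigma^j\to\Sigma$ is onto and $1$-Lipschitz. Almost every point of $\Sigma$ has a unique normal, and hence a unique preimage.

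Pushing forward the cells as currents, we turn a minimal partition of $\Sigma^j$ into a partition of $\Sigma$, without increasing any perimeter or area. Since $|\Sigma^j|\to|\Sigma|$, the new areas converge to $c_i|\Sigma|$. Compactness and lower semicontinuity give $PI(\Sigma,\mathbf c)\le\liminf PI(\Sigma^j,\mathbf c)$. The quantities $\rho$ and $M$ are continuous, so (1) follows. $\square$

**Corollary 3.2.** *If a convex surface $\Sigma$ lies in a closed ball $B$, then $PI(\Sigma,\mathbf c)\le PI(\partial B,\mathbf c)$ for every $\mathbf c$. Equality for some $\mathbf c$ implies $\Sigma=\partial B$.*

*Proof:* We have $2e/\pi<1.731<\sqrt3$. By Lemma 2.1, the factor in (1) is at most the radius $R$ of $B$. Equality forces $M=\rho=R$. Since $h\le R$, this gives $h\equiv R$. $\square$

### 3.2. Planar domains - radial parametrization

Rotations of the disk are not transitive on unit tangent vectors, so each direction has to be estimated separately.

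**Theorem 3.3.** *Let $\Omega$ be a bounded convex planar domain, and let $h(\theta)$ be its support function with respect to its centroid. For every $\mathbf c$,*
$$PI(\Omega,\mathbf c)\le\Big(\frac{|\Omega|}\pi\Big\langle1+\frac{h'^2}{h^2}\Big\rangle\Big)^{1/2}PI(\mathbb D,\mathbf c).\tag{5}$$
*If $\Omega$ lies in a disk $B$, then $PI(\Omega,\mathbf c)\le PI(B,\mathbf c)$, with equality only when $\Omega=B$.*

*Proof:* **Step 1: Transport.** Put the centroid at the origin and let $J=|\Omega|/\pi$. Parametrize $\partial\Omega$ by a $2\pi$-periodic curve $\gamma$ with $\det(\gamma,\gamma')=J$. The map $T(re^{i\sigma})=r\gamma(\sigma)$ is bi-Lipschitz from $\mathbb D$ to $\Omega$, with Jacobian $J$.

Since $0=\int_\Omega x\,dx=\frac J3\int_0^{2\pi}\gamma$, Wirtinger's inequality gives $\langle|\gamma|^2\rangle\le\langle|\gamma'|^2\rangle$. A unit vector making an angle $\alpha$ with the radial direction is sent by $DT$ to $\gamma\cos\alpha+\gamma'\sin\alpha$. Rotations preserve $\alpha$ and translate $\sigma$. As $\langle\gamma\cdot\gamma'\rangle=0$,
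$$\big\langle|\gamma\cos\alpha+\gamma'\sin\alpha|\big\rangle^2\le\cos^2\!\alpha\,\langle|\gamma|^2\rangle+\sin^2\!\alpha\,\langle|\gamma'|^2\rangle\le\langle|\gamma'|^2\rangle .$$
For each $x\neq0$, the map $T$ is differentiable at almost every rotate of $x$. The proof of Proposition 2.2 therefore applies, with the factor $\langle|\gamma'|^2\rangle^{1/2}$.

We have $|\gamma'|=J/h$, and arclength in the normal angle $\theta$ is the measure $h+h''$. Hence
$$\langle|\gamma'|^2\rangle=\frac J{2\pi}\int_0^{2\pi}\frac{h+h''}h=J\Big\langle1+\frac{h'^2}{h^2}\Big\rangle,$$
which proves (5).

**Step 2: Comparison with the circumradius.** Let $B$ have center $z$ and radius $R$. The boundary point with normal $e^{i\theta}$ is $x(\theta)=(h+ih')e^{i\theta}$. Since $(ie^{i\theta}/h)'=-x/h^2$, we have $\langle x/h^2\rangle=0$. Consequently,
$$J\Big\langle1+\frac{h'^2}{h^2}\Big\rangle=J\Big\langle\frac{|x|^2}{h^2}\Big\rangle\le J\Big\langle\frac{|x-z|^2}{h^2}\Big\rangle\le R^2\,\frac{|\Omega|\,|\Omega^\circ|}{\pi^2},$$
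where $\Omega^\circ$ is the polar body.

The Blaschke-Santaló inequality [16] states that $|\Omega||\Omega^\circ|\le\pi^2$ when the centroid is at the origin, with equality only for ellipses. This proves the comparison. If equality holds, $\Omega$ is an ellipse with $|x-z|\equiv R$, so $\Omega=B$. $\square$

**Remark 3.4.** The functional $PI$ is not monotone under inclusion of convex sets. An isosceles triangle of height $1$ and small base $b$ has a bisecting segment of length $b/\sqrt2$. It contains a rectangle with sides $0.8b$ and $0.2$, whose shortest bisecting fence has the larger length $0.8b$.

## 4. Non-optimality of the sphere at fixed area

**Theorem 4.1.** *Inequality (2) holds for every ellipsoid whose axis ratios are sufficiently close to $1$. In particular, the sphere is not even a local maximizer of $PI(\cdot,\mathbf c_{12})$ among convex surfaces of given area.*

Let $\Gamma$ be a regular dodecahedral net on $\mathbb S^2$, with faces $P_1,\dots,P_{12}$. Its edges have length $\ell=\arccos(\sqrt5/3)<0.73$, and its total length is $L_0=30\ell$.

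A centered, nonround ellipsoid of area $4\pi$ is a radial graph
$$r=k(1-2t\varphi)^{-1/2},\qquad\varphi(x)=x\cdot Ax,\qquad x\in\mathbb S^2.$$
Here $A$ is symmetric and traceless, $\langle\varphi^2\rangle=1$, $t>0$, and the constant $k$ fixes the area. We regard the ellipsoid as $\mathbb S^2$ with the metric $g_t=r^2g_0+dr^2$, where $g_0$ is the round metric. Let $(\omega_i)$ be a minimal partition for $g_t$, and let $L_t$ be its length.

It suffices to prove (2) along a subsequence of any sequence of ellipsoids with $t\to0$. We therefore extract subsequences freely. All estimates are uniform in $A$.

### 4.1. Structure of the minimal partitions

**Proposition 4.2.** *Along a subsequence, the partitions $(\omega_i)$ have the combinatorial type of the dodecahedron, and their edges converge smoothly to those of a regular net $\Gamma$.*

*Proof:* **Step 1: Restoring the areas.** Consider a partition of length at most $2L_0$ which is close to $(P_i)$ in $L^1$. Suppose that its $g_t$-areas differ from $\pi/3$ by at most a small number $a$. Then equal areas can be restored at a cost of at most $C_0a$ in length, with $C_0$ independent of the partition and of small $t$.

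This is the standard volume-fixing argument [12, Theorem 29.14]. Choose eleven vector fields whose fluxes through the $\partial P_i$ span the vectors with zero sum, and apply the inverse function theorem to their flows. The constants are uniform because the new areas are integrals of smooth Jacobians over the old cells.

**Step 2: Convergence.** Step 1 gives $L_t\le L_0+O(t)$. By compactness, lower semicontinuity and Hales' theorem, $\omega_i\to P_i$ in $L^1$ for some regular net, and $L_t\to L_0$. Lower semicontinuity for each cell then gives $\operatorname{Per}(\omega_i)\to\operatorname{Per}(P_i)$.

Twice the length of the interface between $\omega_i$ and $\omega_j$ equals
$$\operatorname{Per}(\omega_i)+\operatorname{Per}(\omega_j)-\operatorname{Per}(\omega_i\cup\omega_j).$$
Its upper limit is at most the corresponding quantity for $P_i,P_j$. Since the total length converges, each interface length converges, to $\ell$ or to $0$.

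**Step 3: Topology.** A component of a cell with small area $a$ has perimeter at least $\sqrt a$. One of the eleven other cells shares at least an eleventh of its boundary. Giving the component to that cell saves at least $\sqrt a/11$, and restoring the areas costs at most $C_0a$. By minimality, the areas of all components are bounded below by a positive constant.

If $\omega_i$ were disconnected along a subsequence, we would obtain in the limit a splitting of $P_i$ into sets $U,V$ of positive area with
$$\operatorname{Per}(U)+\operatorname{Per}(V)\le\operatorname{Per}(P_i).$$
This is impossible for a connected Lipschitz domain. The same argument applies to the complement of $\overline{\omega_i}$. Hence each cell is a topological disk, and by Step 2 it has at least five neighbors.

Euler's formula shows that a trivalent decomposition with twelve faces has thirty edges. By Step 2, each of the thirty adjacent pairs of the dodecahedron shares an edge. Thus each such pair shares exactly one edge, and there are no others.

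**Step 4: Edges.** Perturbing one edge and restoring the areas shows that its geodesic curvature is at most $C_0$ in absolute value. Each edge therefore converges smoothly to a circular arc of length $\ell$. These arcs cover $\Gamma$ and have total length $L_0$, so they lie in $\Gamma$.

A smooth arc of length $\ell$ in $\Gamma$ is an entire edge. Finally, the limits of the five edges of $\omega_i$ cover $\partial P_i$, so the correspondence respects the labels. $\square$

### 4.2. Second variation

*Proof of Theorem 4.1:* **Step 1: The metric.** Since $\langle\varphi\rangle=0$, we have $r=1+t\varphi+t^2\psi+O(t^3)$, where $\psi-\frac32\varphi^2$ is constant. Up to $O(t^3)$, the area element and the length element in a unit direction $\tau$ are multiplied respectively by
$$1+2t\varphi+t^2\big(2\psi+\varphi^2+\tfrac12|\nabla\varphi|^2\big),\qquad1+t\varphi+t^2\big(\psi+\tfrac12(\partial_\tau\varphi)^2\big).$$
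From $\Delta\varphi=-6\varphi$ we get $\langle|\nabla\varphi|^2\rangle=6$. The area constraint then gives $\langle\psi\rangle=-2$. The support function is $1+t\varphi+O(t^2)$ in $C^1$, so (3) yields
$$M=1+t^2+O(t^3).\tag{6}$$

The rotation group of the dodecahedron acts irreducibly on traceless symmetric matrices. Hence an invariant linear form in $A$ vanishes. An invariant quadratic form is a multiple of $|A|^2$, so it can be computed by averaging over all rotations.

Let $\tau$ and $\nu$ be the tangent and normal to $\Gamma$. It follows that the means over $\Gamma$ of
$$\varphi,\quad\varphi^2,\quad(\partial_\tau\varphi)^2,\quad(\partial_\nu\varphi)^2$$
are $0,1,3,3$. The mean of $(\partial_\nu\varphi)^2$ over the thirty midpoints of the edges is also $3$. In particular, $\Gamma$ has $g_t$-length $L_0(1-t^2/2)+O(t^3)$.

**Step 2: Expansion of length and areas.** For each vertex $v$ of $\Gamma$, let $v'$ be the corresponding vertex of the minimal partition. Rotate $\Gamma$ so as to minimize $\sum|v'-v|^2$. This rotation tends to the identity, and afterwards
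$$\sum_vv'\times v=0.\tag{7}$$

An oriented edge $e$ leaving $v$ with unit tangent $\tau_e$ is parametrized by
$$x_e(s)=v\cos(s+\ell/2)+\tau_e\sin(s+\ell/2),\qquad|s|\le\ell/2.$$
Its normal is the constant vector $\nu_e=v\times\tau_e$. By Proposition 4.2, the perturbed edge has the form $\sqrt{1-w_e^2}\,x_e+w_e\nu_e$ over a slightly different interval, with $w_e\to0$ in $C^1$. We identify that interval affinely with $[-\ell/2,\ell/2]$.

Write $\|w\|^2=\sum_e\|w_e\|_{H^1}^2$, with each edge counted once. The symbol $\sum_{e\leftarrow v}$ denotes the sum over the three edges leaving $v$. We have $w_e(-\ell/2)=v'\cdot\nu_e$ and $\sum_{e\leftarrow v}\tau_e=0$. Thus $|v'-v|=O(\|w\|)$ and
$$\sum_{e\leftarrow v}w_e(-\ell/2)=0.\tag{8}$$

The endpoint of the parameter interval at $v$ is shifted by $\arctan\frac{v'\cdot\tau_e}{v'\cdot v}$. The three shifts at a vertex have sum $O(\|w\|^3)$. In the coordinates $(s,w)$, the round metric is $(1-w^2)ds^2+dw^2/(1-w^2)$. Setting $F_e=\partial_\nu\varphi=2\nu_e\cdot Ax_e$, we obtain
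$$L_t-L_0=-\frac{t^2}2L_0+\sum_e\int\Big(\frac{w_e'^2-w_e^2}2+t\,w_eF_e\Big)ds+o(\|w\|^2+t^2).\tag{9}$$

Let $z_e$ and $f_e$ be the means of $w_e$ and $F_e$. Orient the edges of a face $P$ so that the $\nu_e$ point outwards. The area constraint for this cell reads
$$\ell\sum_{e\subset\partial P}z_e+2t\int_P\varphi=O(\|w\|^2+t^2).$$
The divergence theorem gives $-6\int_P\varphi=\ell\sum_{e\subset\partial P}f_e$. Therefore
$$\sum_{e\subset\partial P}\Big(z_e-\frac t3f_e\Big)=O(\|w\|^2+t^2).\tag{10}$$

**Step 3: The displacement imposed by the areas.** The numbers $z_e$ and $f_e$ change sign when $e$ is reversed. Every such edge function $y$ has an orthogonal decomposition $y=y^g+y^c$. Here $y^g$ is the gradient of a function on the vertices, and $y^c$ is a combination of circulations around faces. The part $y^c$ is determined by the sums of $y$ around the faces. The part $y^g$ is determined by $\operatorname{div}y(v)=\sum_{e\leftarrow v}y_e$.

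The function $F_e$ is a combination of $\cos s$ and $\sin s$. Hence
$$f_e=\sqrt\beta\,F_e(0),\qquad\beta=\Big(\frac{\sin(\ell/2)}{\ell/2}\Big)^2>0.95.$$
At each vertex, $\sum_{e\leftarrow v}\nu_e=0$ and the matrix $\sum_{e\leftarrow v}\nu_e\otimes\tau_e$ is antisymmetric. Since $A$ is symmetric, $\operatorname{div}f=0$, and so $f=f^c$. From (10) and Step 1 we get
$$z^c=\frac t3f+O(\|w\|^2+t^2),\qquad\ell|f|^2=3\beta L_0,\qquad\sum_e\int(F_e-f_e)^2=3(1-\beta)L_0.\tag{11}$$

**Step 4: Coercivity in the other directions.** Let $E=\sum_e\int w_e'^2$, and write $w_e(\pm\ell/2)=a_e\pm b_e$. By (8), $\operatorname{div}a(v)=\sum_{e\leftarrow v}b_e$. Thus $|\operatorname{div}a|^2\le6|b|^2$.

The Laplacian of the dodecahedral graph has eigenvalues
$$0,\quad3-\sqrt5,\quad2,\quad3,\quad5,\quad3+\sqrt5.$$
The eigenspace for $3-\sqrt5$ consists of the linear functions of $v$. Their gradients are spanned by the components of $x_e'(0)$. By (7) and (8),
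$$\sum_ea_e\,x_e'(0)=\frac12\cos\frac\ell2\,\sum_v\sum_{e\leftarrow v}(v'\cdot\nu_e)\tau_e=\frac34\cos\frac\ell2\,\sum_vv'\times v=0.$$
Hence $a^g$ involves only eigenvalues at least $2$, and $|a^g|^2\le\frac12|\operatorname{div}a|^2\le3|b|^2$.

Next, $2b_e=\int w_e'$ and $\ell(a_e-z_e)=\int s\,w_e'$. Bessel's inequality for the orthogonal functions $1$ and $s$ gives
$$4|b|^2+12|z-a|^2\le\ell E.$$
It follows that $|z^g|^2\le(\sqrt3|b|+|z-a|)^2\le\frac56\ell E$. By the Poincaré inequality on each edge,
$$\sum_e\int w_e^2\le\ell|z^c|^2+\Big(\frac56+\frac1{\pi^2}\Big)\ell^2E\le\ell|z^c|^2+\frac E2,\tag{12}$$
where we used $\ell<0.73$. Together with (11), this shows that $\|w\|^2=O(E+t^2)$.

**Step 5: Conclusion.** We have $z\cdot f=z^c\cdot f$. The Poincaré and Young inequalities give
$$t\sum_e\int w_eF_e\ge t\ell\,z^c\cdot f-\frac E8-\frac{2\ell^2t^2}{\pi^2}\sum_e\int(F_e-f_e)^2 .$$
Insert this estimate, (11) and (12) into (9). The terms containing $z^c$ contribute $(\frac13-\frac1{18})t^2\ell|f|^2$ to leading order. We obtain
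$$L_t-L_0\ge\frac E8+t^2L_0\Big(-\frac12+\frac56\beta-\frac{6\ell^2}{\pi^2}(1-\beta)\Big)-o(E+t^2).$$
Since $\beta>0.95$ and $\ell<0.73$, the expression in parentheses exceeds $0.27$. Hence $L_t\ge(1+0.26\,t^2)L_0$ for small $t$. By (6), this implies (2). $\square$

**Remark 4.3.** For every $n\ge12$, the sphere fails to be a maximizer for an open set of fractions. Fix a nonround ellipsoid satisfying (2), and let $\mathbf c\to(\mathbf c_{12},0,\dots,0)$. On the ellipsoid, $PI$ is lower semicontinuous in $\mathbf c$. On the sphere, one can insert small disks in the dodecahedral partition and adjust the areas at a cost tending to zero. The strict inequality therefore persists.

## 5. Conclusions

Whether the round container has the longest minimal partition depends on the constraint:

- At fixed circumradius, the sphere and the disk are the unique convex maximizers, for all numbers of cells and all area fractions.
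- At fixed area, the sphere can be beaten. For nearly round ellipsoids, the supremum over $\mathbf c$ of the relative gain lies between $\frac14(M/\rho-1)$ and $\frac{2e}\pi(M/\rho-1)$.

The best constant that can replace $2e/\pi$ in (1) thus lies in $[\frac14,\frac{2e}\pi]$, and we have not determined it. It is at most $1$ exactly when the sphere is a maximizer at fixed mean width for every $\mathbf c$. In the plane, (5) bounds the possible gain at fixed area uniformly in $\mathbf c$, but it does not decide the planar conjecture of [2].
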